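# Recognizing ordered minimum cuts when the constant capacities are given

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a directed network in which some arcs have given capacities, while the others may take arbitrary positive capacities, independently of one another. We show that one can decide in polynomial time whether a single chain of cuts contains a minimum cut for every choice of the variable capacities. In contrast, the criterion of Brumelle, Granot and Liu [Discrete Optim. 2 (2005) 123–134], which disregards the given capacities, is coNP-hard to check. More generally, if the network has $m$ arcs and $w$ chains suffice, then all linear pieces of the maximum flow value can be listed in time $w^{O(1)}m^{(2+o(1))\log_2 w+O(1)}$. Under the Strong Exponential Time Hypothesis, the constant 2 is best possible. If the variable capacities must all move in the same direction, recognition is coNP-hard even when the other capacities are given.

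*MSC:* 90C31; 90C27; 90C35; 68Q25

*Keywords:* Parametric maximum flow; Minimum cut; Ordered optimal solutions; Enumeration

## 1. Introduction

This paper deals with parametric networks whose minimum cuts can be arranged in a chain. Its starting point is the work of Brumelle, Granot and Liu (BGL) [3]. Gallo, Grigoriadis and Tarjan [7] had shown that minimum cuts are monotone when source capacities increase and sink capacities decrease. Arai, Ueno and Kajitani [1] had found a class in which the cuts are totally ordered without being monotone. BGL fixed a set $A_v$ of variable arcs, possibly with restrictions on their directions of change, and determined when every capacity function in the resulting class admits a totally ordered selection of minimum cuts. Their criterion involves no numerical data, because the class includes every choice of capacities for the remaining, constant, arcs. It is stated in terms of parallel arcs, which BGL observe are NP-hard to recognize.

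In an application the constant capacities are normally known, and they may force the cuts to be ordered when the graph alone does not. Our aim is to determine whether ordered minimum cuts can be recognized *when the constant capacities are part of the input*. We have not found this question in the literature. For the class $\mathscr F(A_v,\emptyset,\emptyset)$ of BGL, which has no directional restrictions, we show that recognition takes polynomial time (Theorem 9), whereas checking the criterion of BGL is coNP-hard (Proposition 10). When all variable capacities must move in the same direction, knowing the constant capacities does not remove the hardness (Theorem 13).

The positive result rests on a structural property of all networks. Each cut needed to describe the maximum flow value can be recovered from at most two cheaper such cuts and $O(1+\log w)$ arcs, where $w$ is the least number of chains that together contain a minimum cut for every choice of variable capacities (Theorem 5). This gives an algorithm for the whole multi-parametric problem, with running time $w^{O(1)}m^{(2+o(1))\log_2 w+O(1)}$. The time is polynomial for each fixed $w$, and it is always quasi-polynomial in the size of the input and output (Theorem 6). Under the Strong Exponential Time Hypothesis, the leading constant in the exponent cannot be lowered (Theorem 12).

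The closest earlier treatment of independently varying capacities that we know is by Somers and Adler [15]. They express the maximum flow value through its values at certain key parameter points. The formula in Lemma 1 is of this kind and is not claimed as new, but evaluating it directly requires $2^{|A_v|}$ minimum cuts. General multi-parametric methods are output-polynomial when the number of parameters is fixed; see [2] and the survey [12]. Here that number is unbounded, and for general polyhedra vertex generation is then NP-hard [10]. When every arc is variable, our problem is that of listing minimal cuts, which takes polynomial time per cut [14]. Further classes of capacity changes with nested cuts appear in [8,11].

Section 2 introduces essential cuts. Section 3 proves the localization theorem and derives the listing algorithm. Section 4 treats totally ordered selections, where ties need separate attention, and Section 5 contains the lower bounds.

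## 2. Essential cuts and chains

Let $G(N,A)$ be a connected directed network with source $s$, sink $t$, $n$ nodes and $m$ arcs. Arcs in $A_v\subseteq A$ are *variable*, and every other arc has a given positive integer capacity. Running times count arithmetic operations.

We identify a cut with its source side $X$, where $s\in X\subseteq N\setminus\{t\}$, and write $[X,Y]$ for the set of cuts $T$ with $X\subseteq T\subseteq Y$. The *trace* $Z(X)$ is the set of variable arcs leaving $X$, and $c(X)$ is the total capacity of the constant arcs leaving $X$. If the variable arcs have capacities $x$, then $X$ has capacity $c(X)+x(Z(X))$, where $x(B)=\sum_{e\in B}x_e$. The function $c$ is submodular, and

$$Z(X\cap Y)\cup Z(X\cup Y)\subseteq Z(X)\cup Z(Y).\tag{1}$$

A family of cuts is *complete* if it contains a minimum cut for every $x>0$. The *width* $w$ of the network is the least number of chains whose union is complete. Thus $w=1$ exactly when every parametric capacity function with the given constant capacities has a totally ordered selection of minimum cuts.

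For $B\subseteq A_v$, let $h(B)=\min\{c(X):Z(X)\subseteq B\}$, with $\min\emptyset=\infty$. Let $\mathscr L_B$ be the set of cuts attaining this minimum. By (1) and submodularity, $\mathscr L_B$ is closed under union and intersection.

Call $B$ *essential* if $h(B)$ is finite and $h(B)<h(B')$ for every $B'\subsetneq B$. In that case all members of $\mathscr L_B$ have trace $B$, and we call the smallest of them an *essential cut*. Let $\mathscr E$ be the set of essential cuts, and let $\nu=|\mathscr E|$.

**Lemma 1.** *A family of cuts is complete if and only if it meets $\mathscr L_B$ for every essential $B$. The maximum flow value is*
$$\min\{h(B)+x(B):B\text{ essential}\},$$
*and no term can be omitted. Moreover, $\mathscr E$ consists of the cuts that are the smallest minimum cut for some $x>0$.*

**Proof.** Let $X$ be a minimum cut for $x>0$. If $Z(X')\subseteq Z(X)$, then $c(X')-c(X)\ge x(Z(X)\setminus Z(X'))$. Hence $Z(X)$ is essential, $X\in\mathscr L_{Z(X)}$, and every member of $\mathscr L_{Z(X)}$ is a minimum cut.

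Conversely, let $B$ be essential. Let $x$ be $1/(m+1)$ on $B$ and sufficiently large elsewhere. Since $c$ is integral, the minimum cuts for $x$ are exactly the members of $\mathscr L_B$. All three assertions follow. □

It is convenient to break ties by setting
$$f(X)=n(m+1)c(X)+n|Z(X)|+|X|.$$
This is again a cut function, and it orders cuts lexicographically by $(c(X),|Z(X)|,|X|)$. Consequently,

$$X\in\mathscr E\iff f(X)\le f(X')\text{ for every cut }X'\text{ with }Z(X')\subseteq Z(X).\tag{2}$$

Membership in $\mathscr E$ can therefore be tested by one minimum cut computation. Properly nested cuts have different values of $f$. By submodularity, $f$ thus has a unique minimizer on every nonempty sublattice of cuts.

The following notion is that of Vapnik and Chervonenkis [16], except that we do not require the empty subset.

**Definition 2.** A family $\mathscr S$ of cuts *shatters* $R\subseteq A_v$ if every nonempty subset of $R$ equals $R\cap Z(X)$ for some $X\in\mathscr S$.

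Subsets of shattered sets are shattered. Let $r(w)$ be the largest integer $r$ with $2^r-1\le w(2r-1)$. Then $r(1)=2$, and $r(w)=\log_2w+O(\log\log w)$ as $w\to\infty$.

**Lemma 3.** *We have $\nu\le w(n-1)$. If $\mathscr E$ shatters $R$, then $|R|\le r(w)$ and $2^{|R|}\le\nu+1$.*

**Proof.** By Lemma 1, all $\nu$ essential traces occur on some $w$ chains, each having at most $n-1$ members. The members of a chain whose traces contain a given arc are consecutive. Hence, for $R\neq\emptyset$, at most $2|R|-1$ nonempty sets $R\cap Z(X)$ occur along one chain. A shattered set requires $2^{|R|}-1$ of them, each coming from a different essential trace. □

## 3. The localization theorem

In this section we show how to recover each essential cut from cheaper ones. For $Y\in\mathscr E$, let $\mathscr E_Y=\{X\in\mathscr E:f(X)<f(Y)\}$. The sets of heads and tails of the arcs in $R$ are denoted by $\operatorname{head}(R)$ and $\operatorname{tail}(R)$.

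**Lemma 4.** *For every $Y\in\mathscr E$ there are a cut $W\in\mathscr E_Y\cup\{\{s\}\}$ and a set $R$ shattered by $\mathscr E_Y$ such that $Y$ belongs to $[W\cup\operatorname{head}(R),Y]$ and minimizes $f$ there.*

**Proof.** If $Y$ minimizes $f$ on $[\{s\},Y]$, take $W=\{s\}$ and $R=\emptyset$. Assume that it does not.

Let $A_Y$ be the set of variable arcs with both ends in $Y$. Throughout the proof, $x$ is a nonnegative vector vanishing outside $A_Y$. The function $f_x(T)=f(T)+x(Z(T))$ is submodular, and $f_x(Y)=f(Y)$. Call $x$ *admissible* if $f_x(T)\ge f(Y)$ for every cut $T\subseteq Y$. Call a cut $T\subsetneq Y$ a *neighbor* if $f_x(T)=f(Y)$ for some admissible $x$.

*Step 1. Every neighbor $T$ belongs to $\mathscr E_Y$.* We have $f(T)\le f(Y)$, and the inequality is strict because $T\subsetneq Y$.

Let $X$ be a cut with $Z(X)\subseteq Z(T)$. All arcs of $Z(X)$ have their tails in $Y$, so $Z(X\cup Y)\subseteq Z(Y)$. By (2), $f(X\cup Y)\ge f(Y)$, and hence $f(X)\ge f(X\cap Y)$. An arc of $A_Y$ that leaves $X\cap Y$ also leaves $X$, so it lies in $Z(T)$. For an admissible $x$ with $f_x(T)=f(Y)$, it follows that
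$$f(X)\ge f(X\cap Y)\ge f(Y)-x(Z(X\cap Y))\ge f(Y)-x(Z(T))=f(T).$$
Thus $T$ is essential by (2).

*Step 2. Choice of $W$.* A cut $T\subseteq Y$ whose trace avoids $A_Y$ satisfies $Z(T)\subseteq Z(Y)$, and so $f(T)\ge f(Y)$. Hence the vector equal to $\theta$ on $A_Y$ is admissible for large $\theta$. It is not admissible for $\theta=0$, so the least admissible $\theta$ yields a neighbor.

Let $W$ be a neighbor that is maximal under inclusion. Put $K=f(Y)-f(W)>0$, let $D$ be the set of variable arcs from $W$ to $Y\setminus W$, and define
$$\mathscr P=\{x: x(D)=K,\ f_x(T)\ge f(Y)\text{ for every cut }T\subseteq W\}.$$

*Step 3. Every $x\in\mathscr P$ is admissible.* For $x\in\mathscr P$ we have $f_x(W)=f(Y)$. For every cut $T\subseteq Y$, submodularity gives
$$f_x(T)\ge f_x(T\cap W)+f_x(T\cup W)-f_x(W)\ge f_x(T\cup W).$$
Thus $x$ is admissible if and only if $f_x(T)\ge f(Y)$ for all $T$ with $W\subsetneq T\subsetneq Y$. When these inequalities hold, they all hold strictly, by the maximality of $W$.

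The admissible points therefore form a subset of $\mathscr P$ that is both closed and relatively open. This subset is nonempty because $W$ is a neighbor. Since $\mathscr P$ is convex, the subset is all of $\mathscr P$.

*Step 4. Choice of $R$.* Let $\mathscr T$ be the lattice of cuts $T\subseteq W$ with no variable arc from $T$ to $W\setminus T$. For $T\in\mathscr T$, let $J(T)$ be the set of arcs of $D$ whose tails lie outside $T$. If $x(D)=K$, then

$$f_x(T)-f(Y)=f(T)-f(W)-x(J(T))\qquad(T\in\mathscr T).\tag{3}$$

For $J\subseteq D$, define
$$\beta(J)=\min\bigl\{K,\ \min\{f(T)-f(W):T\in\mathscr T,\ J\subseteq J(T)\}\bigr\}.$$
Applying (3) to any $x\in\mathscr P$, and noting that $W\in\mathscr T$, gives $\beta(\emptyset)=0$ and $\beta(D)=K$. We have $J(T\cap T')=J(T)\cup J(T')$ and $J(T\cup T')=J(T)\cap J(T')$, so the inner minimum is nondecreasing and submodular in $J$. Truncation at $K$ preserves both properties.

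Let $R\subseteq D$ be minimal subject to $\beta(R)=K$, and fix $J\subseteq R$. Apply the greedy algorithm of Edmonds [4], listing first the arcs of $J$ and then those of $R\setminus J$. It produces $y\ge0$, vanishing outside $R$, such that
$$y(J)=\beta(J),\qquad y(R)=K,\qquad y(J')\le\beta(J')\ \text{ for all }J'\subseteq D.$$

Let $x^J$ equal $y$ on $D$, a large number on the variable arcs with both ends in $W$, and zero elsewhere. Cuts $T\subseteq W$ outside $\mathscr T$ then have a large value of $f_{x^J}$, while those in $\mathscr T$ are covered by (3). So $x^J\in\mathscr P$, and $x^J$ is admissible by Step 3.

Every arc on which $x^J$ is positive has its head in $W\cup\operatorname{head}(R)$. Hence $f(T)=f_{x^J}(T)\ge f(Y)$ for every $T\in[W\cup\operatorname{head}(R),Y]$.

*Step 5. $\mathscr E_Y$ shatters $R$.* Let $J\subsetneq R$. Then $\beta(J)<K$, so some $T\in\mathscr T$ has $J\subseteq J(T)$ and $f(T)-f(W)=\beta(J)$. By (3), $f_{x^J}(T)\le f(Y)$. Therefore $T$ is a neighbor, and $T\in\mathscr E_Y$.

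Suppose that some $e\in R\setminus J$ belonged to $J(T)$. Then $\beta(J\cup\{e\})=\beta(J)$, and submodularity would give $\beta(R\setminus\{e\})=\beta(R)$. This contradicts the choice of $R$. Thus $R\cap Z(T)=R\setminus J$, and every nonempty subset of $R$ has this form. □

**Theorem 5** (*Localization theorem*). *For every $Y\in\mathscr E$ there are cuts $W\in\mathscr E_Y\cup\{\{s\}\}$ and $U\in\mathscr E_Y\cup\{N\setminus\{t\}\}$, and sets $R$ and $R'$ each shattered by $\mathscr E_Y$, such that $Y$ is the unique minimizer of $f$ on*

$$[\,W\cup\operatorname{head}(R),\ U\setminus\operatorname{tail}(R')\,].\tag{4}$$

*In particular, $R$ and $R'$ have at most $r(w)$ arcs each.*

**Proof.** Lemma 4 provides $W$ and $R$. Its proof uses only (2), the submodularity of $f$, and the fact that $f$ distinguishes properly nested cuts. These properties survive if we reverse all arcs, interchange $s$ and $t$, and transfer $f$ to the complementary cuts. This gives $U$ and $R'$ such that $Y$ minimizes $f$ on $[Y,U\setminus\operatorname{tail}(R')]$.

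For $T$ in (4), we now have $f(T)\ge f(T\cap Y)+f(T\cup Y)-f(Y)\ge f(Y)$. The minimizer is unique because (4) is a sublattice. The last assertion follows from Lemma 3. □

The theorem suggests the following procedure, which needs no advance knowledge of $w$ or $\nu$. Maintain a list $\mathscr S$, initially empty. A *test* is a quadruple $(W,U,R,R')$ in which $W\in\mathscr S\cup\{\{s\}\}$, $U\in\mathscr S\cup\{N\setminus\{t\}\}$, and $\mathscr S$ shatters both $R$ and $R'$. To perform a test, minimize $f$ on (4), if that interval is nonempty, and add the minimizer to $\mathscr S$ if it is essential. Stop when every available test has been performed.

**Theorem 6.** *The procedure lists $\mathscr E$. Its running time is bounded both by $w^{O(1)}m^{2r(w)+O(1)}$ and by $\nu^{O(1)}m^{2\log_2\nu+O(1)}$.*

**Proof.** Suppose that $\mathscr S\ne\mathscr E$ at termination, and choose $Y\in\mathscr E\setminus\mathscr S$ with $f(Y)$ least. Then $\mathscr E_Y\subseteq\mathscr S$. By Theorem 5 some test finds $Y$, a contradiction.

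Let $d$ be the largest size of a set shattered by $\mathscr E$. There are $O(\nu^2m^{2d})$ tests, each requiring at most two minimum cut computations. After each insertion, the shattered sets are recomputed in order of size, by adding one arc at a time and scanning $\mathscr S$. This takes time $\nu^{O(1)}m^{d+O(1)}$. Both bounds now follow from Lemma 3. □

Let $w_0$ be the least number of chains covering $\mathscr E$, that is, covering the smallest minimum cuts. Then $w\le w_0$, with equality if $\mathscr L_B$ is a singleton for every essential $B$.

**Corollary 7.** *Given an integer $\kappa\ge1$, one can, in time $\kappa^{O(1)}m^{2r(\kappa)+O(1)}$, either list $\mathscr E$ or conclude that $w>\kappa$. Within the same bound one can decide whether $w_0\le\kappa$.*

**Proof.** Interrupt the procedure if $\mathscr S$ acquires more than $\kappa(n-1)$ members or shatters a set of $r(\kappa)+1$ arcs. In either event $w_0\ge w>\kappa$ by Lemma 3. Otherwise $\mathscr E$ is listed, and $w_0$ is computed by bipartite matching [6]. □

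## 4. Totally ordered selections

Corollary 7 decides whether the smallest minimum cuts are totally ordered. In the presence of ties, this differs from the existence of a totally ordered selection.

For example, let the network consist of the paths $\langle s,a,b,t\rangle$ and $\langle s,u,t\rangle$. Let $(a,b)$ and $(s,u)$ be variable, and let the other arcs have capacity 1. The essential cuts $\{s,a\}$ and $\{s,u\}$ are incomparable. Nevertheless, the chain
$$\{s\}\subset\{s,a\}\subset\{s,a,u\}\subset\{s,a,b,u\}$$
is complete.

We must therefore choose among the members of each $\mathscr L_B$, and there may be exponentially many. Call a cut a *candidate* if, for some essential $B$ and some two nodes, not necessarily distinct, it is the smallest member of $\mathscr L_B$ containing these nodes. A cut *splits* a set of nodes if it contains some but not all of them.

**Lemma 8.** *If $w=1$, then there is a complete chain of candidates.*

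**Proof.** Among the chains consisting of one member of $\mathscr L_B$ for each essential $B$, choose a chain $\mathscr C$ with the least sum of cardinalities. Fix $X\in\mathscr C$, with trace $B$. Let $X\setminus C_1,\dots,X\setminus C_k$ be the maximal members of $\mathscr L_B$ that are properly contained in $X$. Then:

(a) The sets $C_j$ are pairwise disjoint, since the union of two of these maximal members is $X$.

(b) No $S\in\mathscr L_B$ splits $C_j$, since otherwise $(S\cap X)\cup(X\setminus C_j)$ would lie strictly between $X\setminus C_j$ and $X$.

(c) No variable arc goes from $X\setminus C_j$ to $C_j$, since $Z(X\setminus C_j)=Z(X)$.

Choose one node in each $C_j$. If $S\in\mathscr L_B$ contains all the chosen nodes, then $S\cap X$ lies in no $X\setminus C_j$, and so $S\supseteq X$. It therefore suffices to prove that $k\le2$.

We first find, for each $j$, a set $D_j\subseteq C_j$ with

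$$c(X\setminus D_j)<c(X).\tag{5}$$

For $T\in\mathscr C$ with $T\subseteq X$, property (c) gives $Z(T\setminus C_j)\subseteq Z(T)$. If $c(T\setminus C_j)\le c(T)$ held for all such $T$, we could replace each of them by $T\setminus C_j$, contrary to the choice of $\mathscr C$. So $c(T\setminus C_j)>c(T)$ for some such $T$. Submodularity, applied to $T$ and $X\setminus C_j$, gives (5) with $D_j=C_j\setminus T$.

Now let $J\subseteq\{1,\dots,k\}$ and put $X_J=X\setminus\bigcup_{j\in J}C_j$, which belongs to $\mathscr L_B$. Let $B_J$ consist of $B$ and all variable arcs that have both ends in one set $C_j$ with $j\in J$. By (c),

$$Z(T)\subseteq B_J\quad\text{for all }T\in[X_J,X].\tag{6}$$

A minimal subset of $B_J$ with the same value of $h$ is essential. Hence $\mathscr C$ contains some $S\in\mathscr L_{B_J}$. We claim that $S$ splits $C_j$ if and only if $j\in J$.

The arcs of $B_J\setminus B$ have their tails outside $X_J$. By (1), $Z(S\cap X_J)\subseteq B$ and $Z(S\cup X_J)\subseteq B_J$. Submodularity then forces $S\cap X_J\in\mathscr L_B$ and $c(S\cup X_J)=h(B_J)$. If $j\notin J$, then $C_j\subseteq X_J$, and (b) shows that $S$ does not split $C_j$.

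Next, the arcs of $B_J\setminus B$ have their heads in $X$, so $Z(S\cup X)\subseteq B$ and $c(S\cup X)\ge c(X)$. Applying submodularity to $S\cup X_J$ and $X$, we find that the cut $S_1=(S\cup X_J)\cap X$ satisfies $c(S_1)\le h(B_J)$.

Suppose that $j\in J$ and that $S$ does not split $C_j$. Then $S_1$ does not split $C_j$ either. Put $S_2=S_1\cup C_j$. We have $c(S_2)\le c(S_1)$. This is trivial if $C_j\subseteq S_1$. Otherwise it follows from submodularity applied to $S_1$ and $X_J\cup C_j$, because $c(X_J\cup C_j)=c(X_J)$. By submodularity and (5),
$$c(S_2\setminus D_j)\le c(S_2)+c(X\setminus D_j)-c(X)<h(B_J).$$
Since $S_2\setminus D_j\in[X_J,X]$, this contradicts (6). The claim is proved.

Thus every subset of $\{C_1,\dots,C_k\}$ is the collection split by some member of $\mathscr C$. But the members of a chain that split a given set are consecutive. For $k\ge1$, the count in Lemma 3 gives $2^k-1\le2k-1$, and so $k\le2$. □

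**Theorem 9.** *Given the network and its constant capacities, one can decide in polynomial time whether $w=1$, and if so construct a complete chain.*

**Proof.** Apply Corollary 7 with $\kappa=1$. Unless it reports that $w>1$, we obtain the essential traces $B_1,\dots,B_\nu$, where $\nu<n$. Number them in nondecreasing order of size.

Let $\mathscr K_j$ be the set of candidates with trace $B_j$, and say that these have *index* $j$. The set $\mathscr K_j$ is found by $O(n^2)$ minimum cut computations, one for each pair of nodes. By Lemmas 1 and 8, we must decide whether some chain meets every $\mathscr K_j$.

Adjoin $\emptyset$ and $N$ as auxiliary candidates of index 0. For candidates $X\subset X'$, let $I(X,X')$ be the set of all $j$ such that $j$ exceeds the indices of both $X$ and $X'$, and $\mathscr K_j$ meets $[X,X']$. Call $(X,X')$ *solvable* if some chain in $[X,X']$ meets $\mathscr K_j$ for all $j\in I(X,X')$. Then $w=1$ if and only if $(\emptyset,N)$ is solvable.

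If $I(X,X')$ is empty, the pair is solvable. Otherwise let $j$ be its least element. We claim that $(X,X')$ is solvable if and only if there is $S\in\mathscr K_j\cap[X,X']$ such that $(X,S)$ and $(S,X')$ are solvable and

$$I(X,X')\setminus\{j\}=I(X,S)\cup I(S,X').\tag{7}$$

For sufficiency, join the two chains through $S$. For necessity, take a chain solving $(X,X')$ and let $S$ be a member of it in $\mathscr K_j$. Every other member lies below or above $S$, which gives (7).

The union in (7) is disjoint. Indeed, if $T\subseteq S\subseteq T'$ and $Z(T)=Z(T')=B_l$, then $B_l\subseteq Z(S)=B_j$, and hence $l\le j$. It follows that the part of the chain below $S$ solves $(X,S)$, and the part above $S$ solves $(S,X')$. This proves the claim.

There are $O(n^3)$ candidates. We can therefore evaluate this recursion for all pairs, in decreasing order of their larger index, and recover a chain, in polynomial time. □

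Sections 2–4 use only the submodularity and integrality of $c$. Their results thus extend to any integer-valued submodular function $c$ on the cuts, with submodular minimization in place of minimum cut computations. We do not settle the complexity of deciding whether $w\le\kappa$, for $\kappa\ge2$, in networks with ties.

## 5. Lower bounds

This section shows that the hypotheses of Theorem 9 and the exponent in Theorem 6 reflect real obstacles. We begin with the case in which the constant capacities are not given.

Following BGL, arcs $(i,j)$ and $(k,l)$ are *parallel* if there are simple paths $p_1$ from $s$ to $i$, $p_2$ from $s$ to $k$, $p_3$ from $j$ to $t$ and $p_4$ from $l$ to $t$, such that $p_1\cup p_2$ and $p_3\cup p_4$ have no common node. The arc $(i,j)$ is a *front arc* of the pair if, for all such paths, $i$ is the last common node of $p_1$ and $p_2$. *Back arcs* are defined symmetrically at the sink.

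Corollary 13 of [3] states that every function in $\mathscr F(A_v,\emptyset,\emptyset)$ has a totally ordered selection if and only if each parallel pair in $A_v$ contains an arc that is both a front arc and a back arc. The next statement is a small addition to the hardness remark of BGL.

**Proposition 10.** *This criterion is coNP-hard to check, even when $|A_v|=2$.*

**Proof.** It is NP-complete to decide whether a digraph has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [5]. Add new nodes $s,t,i,j,k,l$ and the paths
$$\langle s,i,j,s_2\rangle,\qquad\langle t_1,k,l,t\rangle,\qquad\langle s,s_1\rangle,\qquad\langle t_2,t\rangle.$$
Let $A_v=\{(i,j),(k,l)\}$. These arcs are parallel exactly when the disjoint paths exist. In that case $p_1$ and $p_2$ share only $s$, so neither arc is a front arc. □

The remaining bounds come from one construction. It uses the familiar device of splitting the variables of a formula into blocks and listing the assignments to each block; see, e.g., [13].

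Let $\Phi$ be a CNF formula with $\ell$ variables and $\mu\ge1$ clauses, and let $k\ge2$. Divide the variables into $2k$ blocks of nearly equal size, and add to each block a dummy variable that occurs in no clause. Let $V_1,\dots,V_k,V'_1,\dots,V'_k$ be the sets of truth assignments to the blocks, and put $V=\bigcup_iV_i$ and $V'=\bigcup_iV'_i$. A *transversal* is a pair $(P,P')$, with $P\subseteq V$ and $P'\subseteq V'$, that contains exactly one assignment to each block.

For a clause $\gamma$, let $Q_\gamma$ be the set of elements of $V$ that satisfy $\gamma$. For $1\le i\le k$, put
$$Q_{\gamma,i}=\bigl(Q_\gamma\cap(V_1\cup\dots\cup V_{i-1})\bigr)\cup(V_i\setminus Q_\gamma).$$
Define $Q'_\gamma$ and $Q'_{\gamma,i}$ in $V'$ likewise. Set $K=4(2k-1)\mu+2k+4$, and form the following list of weighted pairs, discarding those with an empty component:

- $(Q_\gamma,Q'_\gamma)$, $(Q_{\gamma,i},V')$ and $(V,Q'_{\gamma,i})$, for all $\gamma$ and $i$, each of weight 4;
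- $(\{u\},V')$ for $u\in V$ and $(V,\{u'\})$ for $u'\in V'$, each of weight 1;
- $(V,V')$, of weight $(k-1)K+1$.

For $P\subseteq V$ and $P'\subseteq V'$, let $\rho(P,P')$ be the total weight of the pairs $(Q,Q')$ such that $P$ meets $Q$ and $P'$ meets $Q'$.

Consider a transversal and a clause $\gamma$. Let $\alpha=1$ if $P$ misses $Q_\gamma$, and $\alpha=0$ otherwise; define $\alpha'$ similarly. The set $P$ misses $Q_{\gamma,i}$ exactly when $i$ is the first block in which $P$ satisfies $\gamma$. The number of pairs belonging to $\gamma$ that contribute to $\rho$ is therefore
$$(1-\alpha)(1-\alpha')+(k-1+\alpha)+(k-1+\alpha')=2k-1+\alpha\alpha'.$$
Hence a transversal that falsifies $z$ clauses has

$$\rho(P,P')=kK-3+4z.\tag{8}$$

The network $G_\Phi$ has nodes $s$ and $t$, *hubs* $a_1,\dots,a_k,b_1,\dots,b_k$, and the elements of $V\cup V'$. It also has one node $p_Q$ for each distinct first component $Q$ in the list, and one node $q_{Q'}$ for each distinct second component $Q'$. Let $M$ be $kK$ plus the total weight of the list. The arcs are:

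- $(s,a_i)$ and $(b_i,t)$, of capacity $K$;
- the variable arcs $(a_i,u)$ for $u\in V_i$ and $(u',b_i)$ for $u'\in V'_i$;
- the *middle* arcs: $(u,p_Q)$ for $u\in Q$ and $(q_{Q'},u')$ for $u'\in Q'$, of capacity $M$, together with an arc $(p_Q,q_{Q'})$ for each listed pair, of capacity equal to its weight.

Thus $m=O(k\mu(|V|+|V'|))$. The middle arcs leaving a cut $X$ have total capacity at least $\rho(X\cap V,V'\setminus X)$. Equality is attained by placing $p_Q$ in $X$ exactly when $Q$ meets $X$, and $q_{Q'}$ in $X$ exactly when $Q'\subseteq X$.

**Lemma 11.**

(i) *If $\Phi$ is unsatisfiable, then every minimum cut of $G_\Phi$, for every $x>0$, has the form $\{s\}\cup\{a_i:i\in J\}$ or $N\setminus(\{t\}\cup\{b_i:i\in J\})$ for some $J\subseteq\{1,\dots,k\}$.*

(ii) *Suppose that $(P,P')$ contains a transversal and $\rho(P,P')<kK$. Let $x$ be $M$ on the variable arcs incident to $P\cup P'$, and $1/(m+1)$ on the others. Then every minimum cut $X$ has $X\cap V=P$ and $V'\setminus X=P'$.*

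**Proof.** (i) Let $\sigma_i$ be the smaller of $K$ and the total capacity of the arcs out of $a_i$. The best cut of the first form has capacity $\sigma=\sum_i\sigma_i$. Define $\sigma'_i$ and $\sigma'$ similarly from the arcs into $b_i$.

Let $X$ be a minimum cut. Call a hub *blocked* if its arc of capacity $K$ leaves $X$, or if all its variable arcs do. The arcs at a blocked hub contribute at least $\sigma_i$ or $\sigma'_i$, respectively. If $a_i$ is not blocked, then $X$ meets $V_i$. If $b_i$ is not blocked, then $V'_i\not\subseteq X$.

Suppose that there is an unblocked hub on each side. Then the middle arcs contribute more than $(k-1)K$. If some hub is blocked, the capacity of $X$ exceeds $\sigma$ or $\sigma'$. If no hub is blocked, then $(X\cap V,V'\setminus X)$ contains a transversal, and by (8) the capacity exceeds $kK\ge\sigma$. Both cases are impossible.

So, by symmetry, we may assume that all the $a_i$ are blocked. The arcs at these hubs already contribute $\sigma$, and hence no other arc leaves $X$. Every node except $s,a_1,\dots,a_k$ can reach $t$ along such other arcs. Thus $X$ has the first form.

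(ii) There is a cut of capacity less than $\rho(P,P')+1\le kK$. So no arc of capacity $M$ leaves a minimum cut $X$, some $a_i$ lies in $X$, and some $b_j$ lies outside $X$. It follows that $X$ meets $V$ and does not contain $V'$, so the middle arcs contribute more than $(k-1)K$.

Consequently no arc of capacity $K$ leaves $X$, which gives $P\subseteq X\cap V$ and $P'\subseteq V'\setminus X$. If either inclusion were proper, a pair of weight 1 would raise the capacity to at least $\rho(P,P')+1$. □

The Strong Exponential Time Hypothesis (SETH) [9] asserts that for every $\delta>0$ there is $q$ such that satisfiability of $q$-CNF formulas with $\ell$ variables cannot be decided in time $O(2^{(1-\delta)\ell})$.

**Theorem 12.** *Assume SETH, and let $0<\varepsilon<2$. There are no function $g$, constant $C$ and algorithm that, for all networks,*

(i) *lists $\mathscr E$ in time $g(w)\,m^{(2-\varepsilon)\log_2w+C}$; or*

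(ii) *lists $\mathscr E$ in time $g(\nu)\,m^{(2-\varepsilon)\log_2\nu+C}$; or*

(iii) *given $\kappa$, distinguishes $w_0\le\kappa$ from $w>\kappa$ in time $g(\kappa)\,m^{(2-\varepsilon)\log_2\kappa+C}$.*

*In particular, $\mathscr E$ cannot be listed in time polynomial in $m$ and $\nu$.*

**Proof.** In Lemma 11(i), every cut of the first form is contained in every cut of the second form. So if $\Phi$ is unsatisfiable, then $w\le w_0\le2^k$ and $\nu\le2^{k+1}$.

If $\Phi$ is satisfiable, the dummy variables give at least $4^k$ satisfying transversals. By (8) and Lemma 11(ii), minimum cuts belonging to different satisfying transversals are incomparable. Hence $\nu\ge w\ge4^k>2^{k+1}$.

An algorithm as in (iii), with $\kappa=2^k$, therefore decides $\Phi$. So does an algorithm as in (i) or (ii). Run it for the largest time allowed in the unsatisfiable case, and check whether it stops with at most $2^{k+1}$ cuts.

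For fixed $k$ and $q$, a $q$-CNF formula yields $m\le2^{\ell/(2k)}\ell^{O(1)}$. The total time is thus at most $2^{\theta\ell}\ell^{O(1)}$, where
$$\theta=\max\left\{\frac1{2k},\ \frac{(2-\varepsilon)(k+1)+C}{2k}\right\}.$$
For a sufficiently large $k$, chosen independently of $q$, we have $\theta<1-\varepsilon/4$. This contradicts SETH. □

Finally, we turn to directional restrictions. In the class $\mathscr F(A_v,A_v,\emptyset)$ of BGL, all variable capacities change in the same direction. That is, the vectors $x$ at any two parameter values are comparable componentwise.

**Theorem 13.** *Given a network and its constant capacities, it is coNP-hard to decide whether every function in $\mathscr F(A_v,A_v,\emptyset)$ with these constant capacities has a totally ordered selection of minimum cuts.*

**Proof.** Pad $\Phi$ so that $\ell$ is even and at least 4, and take $k=\ell/2$. Then $G_\Phi$ has polynomial size.

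Suppose that $\Phi$ is unsatisfiable, and select the smallest minimum cut for each $x$. If this cut has the first form in Lemma 11(i), it contains $a_i$ exactly when the arcs out of $a_i$ have total capacity less than $K$. If it has the second form, it contains $b_i$ exactly when the arcs into $b_i$ have total capacity greater than $K$. So for $x\le y$, two selected cuts of the same form are comparable. Cuts of different forms are always comparable. Hence the selection is totally ordered.

Suppose that $(P,P')$ is a satisfying transversal. Enlarge each of $P$ and $P'$ by one assignment, obtained from one of its elements by flipping the dummy variable. Only two additional pairs, both of weight 1, now contribute to $\rho$, whose value becomes $kK-1$.

Applying Lemma 11(ii) before and after the enlargement gives vectors $x\le y$. Any minimum cuts $X$ for $x$ and $Y$ for $y$ satisfy
$$X\cap V\subsetneq Y\cap V\qquad\text{and}\qquad Y\cap V'\subsetneq X\cap V'.$$
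The capacity function taking the two values $x$ and $y$ thus belongs to the class and has no totally ordered selection. □
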